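# Optimal Data Orders for Collaborative Learning in Fixed Topology Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed step size $\alpha$, consensus-based distributed SGD (CDSGD) converges linearly to a neighborhood of the optimum of a strongly convex problem. This paper asks how small the neighborhood can be made by choosing the order in which agents read their samples. We propose team shuffling, in which agents that hold the same data and are close in effective resistance divide one random permutation among themselves. The update and the messages of CDSGD are unchanged. We bound the error for every step size up to a constant multiple of the inverse smoothness, and we prove a lower bound that holds for every sequence of samples. The two bounds agree up to universal constants on all vertex-transitive networks, and up to an explicit imbalance factor on all others. With $n$ shared samples and $N$ agents, the optimal squared error is of order $\alpha^2(1+n/N^2)$ on an expander and $\alpha^2(n^{1/3}+n/N^2)$ on a ring.

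## 1 Introduction

Large learning problems are often divided among agents that can communicate only along the edges of a fixed graph. Jiang, Balu, Hegde and Sarkar [1] proposed CDSGD for this setting. Each agent averages its model with those of its neighbors and takes one stochastic gradient step. Their main theorem treats agents with a common strongly convex objective. It states linear convergence to an error floor of order $\alpha$.

When samples are drawn independently with replacement, a floor of order $\alpha/N$ is unavoidable, and later work has refined the higher-order network terms [2–5]. When each agent reshuffles its $n$ samples after every pass, the floor becomes quadratic in $\alpha$ [6, 7]. The bounds of [6, 7], however, are at least $n\alpha^2$. They do not decrease as agents are added, and they deteriorate as the spectral gap $\delta$ closes.

**Table 1.** Error floors for a common local objective. Only the dependence on $\alpha$, $n$ and the network is shown.

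| Method | Sampling | Floor | Ring, $N\ge\sqrt n$, $\alpha\to0$ |
|---|---|---|---|
| CDSGD [1] | unbiased | $O(\alpha)$ | $O(\alpha)$ |
| DSGD [2] | with replacement | $O(\alpha/N+\alpha^2/\delta)$ | $O(\alpha/N)$ |
| D-RR [6] | independent shuffles | $O(n\alpha^2/\delta^3)$ | $O(nN^6\alpha^2)$ |
| GT-RR, ED-RR [7] | independent shuffles | $O(n\alpha^2/\delta+n^4\alpha^4/\delta^2)$ | $O(nN^2\alpha^2)$ |
| CDSGD, private data [this paper] | best order | $\Theta(\alpha^2\tau(n\wedge T_\alpha))$ | $\Theta(n^{1/2}\alpha^2)$ |
| CDSGD, shared data [this paper] | best order | $\Theta(\alpha^2\tau(T_n\wedge T_\alpha))$ | $\Theta(n^{1/3}\alpha^2)$ |

*The entries for [6, 7] are taken from [7, Table II]. The quantities $\tau,T_n,T_\alpha$ are defined in Section 2, and $\wedge$ denotes a minimum. The last two rows are stated for networks of bounded imbalance.*

**Contribution:** We determine the smallest error floor that any sampling rule can give CDSGD.

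- We introduce team shuffling and prove linear convergence to an explicit floor on every connected network. Neither the step size condition nor the contraction rate involves $\delta$ (Theorem 1).
- For shared data, we construct teams from the interaction matrix and $n$ alone. Their floor is $O(\alpha^2(n/N^2+1/\delta))$ on every network, and can be much smaller (Proposition 1).
- We give one instance on which every sequence of samples incurs a matching error, including the dependence on the condition number (Theorem 2). On networks of bounded imbalance, the same teams are therefore optimal at all admissible step sizes (Theorem 3).

**Related work:** The closest network results are [6, 7]. The method of [6] mixes after the gradient step. Its strongly convex analysis uses our assumptions on the losses and a step size proportional to $\delta$. The methods of [7] add correction variables and cover the wider Polyak–Łojasiewicz class. The idea of coordinating permutations across machines is due to Yun, Rajput and Sra [8], who study it with exact global averaging. The orderings of [9, 10] use gradient information, on one machine or through a server. Variance reduction [11] removes the floor altogether, but it changes the update.

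Our proofs borrow several tools. Subtracting the trajectory driven by the gradients at the optimum comes from [12]. Exchanging two samples comes from [13, 14], and Liu [15] used it to treat all step sizes on one machine. For $N=1$, our bound on the objective has the order obtained in [15]. A Lyapunov norm built from discounted powers of the mixing matrix appears in [3]. The team construction adapts the facility location algorithm of Mettu and Plaxton [16]. Single-machine lower bounds for arbitrary permutations appear in [17, 18], and [18, 19] use asymmetric curvature to turn fluctuations into bias.

Section 2 sets up the problem, and Section 3 presents the algorithm and the analytical tools. Section 4 states the results, Section 5 evaluates them on standard topologies, and Section 6 concludes. Proofs and diminishing step sizes are in the supplementary Section 7.

## 2 Formulation

Agent $j\in\{1,\dots,N\}$ holds $n\ge2$ losses $f_j^1,\dots,f_j^n$ on $\mathbb R^d$. The goal is to minimize
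$$f=\frac1N\sum_{j=1}^N f_j,\qquad f_j=\frac1n\sum_{i=1}^n f_j^i .$$
Let $x^*$ be the minimizer and $f^*=f(x^*)$. Local vectors are stacked as rows, and matrices carry the Frobenius norm. We write $\|z\|_M^2=\langle z,Mz\rangle$. The letters $c,C$ denote positive universal constants.

**Assumption 1.** Each $f_j^i$ is $L$-smooth and $H$-strongly convex, with $\kappa=L/H$. For each $j$,
$$\frac1n\sum_i\|\nabla f_j^i(x^*)-\nabla f_j(x^*)\|^2\le\sigma^2 .$$

This covers smooth convex losses with weight decay. Unlike [1], we place conditions on the individual losses. We do not need Lipschitz objectives, unbiased gradients, or a variance bound away from $x^*$.

**Assumption 2.** The interaction matrix $\Pi=(\pi_{jl})$ is symmetric, entrywise nonnegative and stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge0$.

Put $\Lambda=I-\Pi$ and $\delta=1-\lambda_2$. Let $b$ have rows $\nabla f_j(x^*)$, and measure heterogeneity by $\beta^2=\|\Lambda^\dagger b\|^2/N$.

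The analysis in [1] takes all local objectives to be equal, so that $\beta=0$. We distinguish two classes within that setting.

**Definition 1.** An instance has *shared data* if $f_j^i$ does not depend on $j$. The *private data* class requires only that $f_j=f$ for all $j$.

**Definition 2.** For integers $T\ge1$, the *return counts* and the *imbalance* are
$$\tau_j(T)=\sum_{t=0}^{T-1}(\Pi^t)_{jj},\qquad \tau(T)=\frac1N\sum_j\tau_j(T),\qquad \nu=\max_{T\le n}\frac{\frac1N\sum_j\tau_j(T)^2}{\tau(T)^2}.$$
The two relevant time scales are
$$T_\alpha=\lfloor 1/(\alpha L)\rfloor,\qquad T_n=\min\{T\ge1:\ T^2\ge n\,\tau(T)\}.$$

Informally, $T^2/\tau(T)$ is the effective number of gradients that reach an agent in $T$ steps, so $T_n$ is the time needed to receive $n$ of them. We have $\sqrt n\le T_n\le n$.

Since $0\preceq\Pi\preceq I$, both $(\Pi^t)_{jj}$ and $\tau_j(T)/T$ are nonincreasing. If $\Pi$ is invariant under a transitive group of permutations, as on rings, tori and hypercubes, then $\nu=1$. In general, $\max\{1,T/N\}\le\tau_j(T)\le T/N+1/\delta$. Hence $1\le\nu\le1+1/\delta$, and expanders also have bounded imbalance.

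**Definition 3.** Let $\chi_j$ be the $j$th unit vector. The *effective resistance* between two agents is $R_{jl}=\|\chi_j-\chi_l\|_{\Lambda^\dagger}^2$. We write $\mathcal B(j,r)=\{l:R_{jl}\le r\}$.

Effective resistance is a metric on any connected network with nonnegative conductances [20].

## 3 Proposed Algorithm

### 3.1 CDSGD with team shuffling

The CDSGD update is
$$x_{k+1}^j=\sum_l\pi_{jl}x_k^l-\alpha\nabla f_j^{\,i_k^j}(x_k^j).\tag{1}$$
A *sampling rule* is any way of choosing the indices $i_k^j$. It may be randomized, adaptive and informed of the losses, and it need not use permutations.

A *team* is a set of agents with identical lists of losses. Its members need a common random seed, but they need not be adjacent.

**Algorithm 1 (team shuffling).** Input: a partition $\mathcal P$ into teams.

1. Each team $S$ numbers its members $0,\dots,|S|-1$.
2. Independently of other teams, it concatenates independent uniform permutations of $\{1,\dots,n\}$ into a stream, indexed from $0$.
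3. At step $k$, member $r$ performs (1) with entry $k|S|+r$ of the stream.

Singleton teams are always allowed, and they give independent reshuffling. The *cost* of a partition is
$$W(\mathcal P)=\frac1N\sum_{S\in\mathcal P}(A_S+D_S),$$
where
$$A_S=\frac1{2|S|}\sum_{j,l\in S}R_{jl},\qquad D_S=\frac1{|S|}\sum_{j,l\in S}\ \sum_{0\le t<n/|S|}(\Pi^t)_{jl}.$$
The term $A_S$ measures the spread of the team. The term $D_S\le\lceil n/|S|\rceil$ accounts for the time it takes to finish a permutation. Singleton teams have cost $\tau(n)$. Every partition has cost at least $1$, because $D_S\ge1$ and $R_{jl}\ge2$ for $j\ne l$.

**Algorithm 2 (the partition $\mathcal P^*$ for shared data).**

1. Compute $\rho_j=\min\{r>0:\ r\,|\mathcal B(j,r)|^2\ge n\}$ for each agent.
2. Scan the agents in nondecreasing order of $\rho_j$. Make $j$ a leader if $R_{jl}>2\rho_j$ for every earlier leader $l$.
3. Assign each agent to a nearest leader in the metric $R$.

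### 3.2 Tools for convergence analysis

Let $z_k$ have rows $x_k^j-x^*$. Define
$$\phi_j^i(z)=f_j^i(x^*+z)-f_j^i(x^*)-\langle\nabla f_j^i(x^*),z\rangle,\qquad a_j^i=\nabla f_j^i(x^*)-\nabla f_j(x^*).$$
Put $\Phi_k(z)=\sum_j\phi_j^{i_k^j}(z^j)$, $g_k=\nabla\Phi_k(z_k)$ and $\xi_k^j=a_j^{i_k^j}$. Then (1) becomes
$$z_{k+1}=\Pi z_k-\alpha(g_k+\xi_k+b).\tag{2}$$

In this subsection, $\alpha\le1/(16L)$, $\theta\in[16\alpha L,1]$ and $\eta\in[0,\alpha H/4]$. Our Lyapunov function is the squared norm associated with
$$M=\theta\big(I-(1-\theta)\Pi\big)^{-1}=\theta\sum_{t\ge0}(1-\theta)^t\Pi^t .$$
This matrix has nonnegative entries and satisfies $0\prec M\preceq I$. The choice $\theta=1$ gives $M=I$.

**Lemma 1.** Let $\Psi$ be $L$-smooth and $H$-strongly convex on $\mathbb R^{N\times d}$, with minimum $\Psi(0)=0$. For any $z,w$, put $e=z-w$ and $g=\nabla\Psi(z)$. Then
$$\|\Pi e-\alpha g\|_M^2\le(1-\eta)\|e\|_M^2-\alpha\Psi(z)-\frac{5\alpha}{8L}\|g\|^2+5\alpha L\|w\|^2 .$$

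The next two lemmas concern Algorithm 1. Call a pair $p=(k,j)$ a *slot*, and write $i_p,g_p,\xi_p$ for $i_k^j,g_k^j,\xi_k^j$. The $n$ slots filled by one permutation form a *block*.

**Lemma 2.** Fix a slot $p=(k,j)$. For a slot $s=(t,l)$ in its block, let $z_k^{s,p}$ be the iterate obtained by exchanging $i_s$ and $i_p$. For every function $\psi$,
$$\mathbb E\,\frac1n\sum_i\psi(i,z_k)=\frac1n\sum_s\mathbb E\,\psi(i_p,z_k^{s,p}).\tag{3}$$
If $t\ge k$, then $z_k^{s,p}=z_k$. Otherwise,
$$\mathbb E\|z_k-z_k^{s,p}\|_M^2\le8\alpha^2(1-\eta)^{k-t-1}M_{ll}\big(\sigma^2+\mathbb E\|g_s\|^2\big).\tag{4}$$

**Lemma 3.** Let $y_0=0$ and $y_{k+1}=\Pi y_k-\alpha\xi_k$. Then $\mathbb Ey_k=0$ and $\mathbb E\|y_k\|^2\le8N\alpha^2\sigma^2W(\mathcal P)$ for every $k$.

## 4 Main Results

We begin with the cost of the teams built by Algorithm 2.

**Proposition 1 (Cost of the resistance teams).** Under Assumption 2,
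$$W(\mathcal P^*)\le1+\frac5N\sum_j\rho_j\le\min\Big\{101\,\nu\,\tau(T_n),\ 1+\frac{10}\delta+\frac{5n}{N^2}\Big\}.$$

The convergence theorem holds for any partition into teams. Different teams may have different objectives.

**Theorem 1 (Convergence with fixed step size).** Let Assumptions 1 and 2 hold, and run Algorithm 1 with $0<\alpha\le1/(16L)$. Put
$$\omega=\min\{W(\mathcal P),\tau(T_\alpha)\},\qquad E_0=\frac1N\sum_j\|x_0^j-x^*\|^2 .$$
Then, for every $k\ge0$,
$$\frac1N\sum_j\mathbb E\|x_k^j-x^*\|^2\le C\Big(1-\frac{\alpha H}4\Big)^kE_0+C\kappa\alpha^2(\sigma^2\omega+\beta^2).\tag{5}$$
If all $f_j$ equal $f$, then for every $K\ge1$,
$$\frac1{NK}\sum_{k<K}\sum_j\mathbb E[f(x_k^j)-f^*]\le\frac{CE_0}{\alpha K}+CL\alpha^2\sigma^2\omega .\tag{6}$$

*Remark 1.* Up to normalization, Theorem 1 of [1] concerns $V(x)=\sum_jf(x^j)+\|x\|_\Lambda^2/(2\alpha)$, which satisfies
$$\frac H2\|z\|^2\le V-V^*\le\frac{1+\alpha L}{2\alpha}\|z\|^2 .$$
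The $O(\alpha)$ floor stated there for $V$ gives an $O(\alpha)$ floor for the squared distance. Inequality (5) gives $O(\alpha^2)$ for the squared distance, and this in turn implies an $O(\alpha)$ floor for $V$.

We next show that no other sampling rule does substantially better.

**Theorem 2 (Lower bound for every data order).** Let Assumption 2 hold, with $\kappa\ge2$ and $0<\alpha\le1/L$. Put $T^*=T_n\wedge T_\alpha$ for shared data and $T^*=n\wedge T_\alpha$ for private data. Each class contains instances satisfying Assumption 1 with the following properties, when (1) is started at $x^*$.

(a) On one instance, for every sequence of indices and every $k\ge1/(\alpha H)$, the last coordinate of $\frac1N\sum_jx_k^j-x^*$ is at least
$$c\,\alpha\sigma\sqrt{\kappa\,\tau(T^*)/\nu}.$$

(b) On a quadratic instance, for every sequence of indices,
$$\liminf_{K\to\infty}\frac1{NK}\sum_{k<K}\sum_j[f(x_k^j)-f^*]\ge cL\alpha^2\sigma^2\tau(T^*).$$

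The dimension is at most $n+1$ for shared data and $Nn+1$ for private data.

The error in (a) has a fixed sign, so averaging these iterates over time does not remove it.

For each class, define the *optimal floor*
$$\mathcal F=\inf_{\text{sampling rules}}\ \sup_{d,\ \text{instances},\ x_0}\ \limsup_{k\to\infty}\frac1N\sum_j\mathbb E\|x_k^j-x^*\|^2 .$$
Proposition 1, inequality (5) and Theorem 2(a) combine directly into the following result.

**Theorem 3 (Optimal error floor of CDSGD).** Under Assumptions 1 and 2, with $\kappa\ge2$, $\sigma>0$ and $0<\alpha\le1/(16L)$,
$$\frac c\nu\le\frac{\mathcal F_{\rm shared}}{\kappa\alpha^2\sigma^2\,\tau(T_n\wedge T_\alpha)}\le C\nu,\qquad \frac c\nu\le\frac{\mathcal F_{\rm private}}{\kappa\alpha^2\sigma^2\,\tau(n\wedge T_\alpha)}\le C .$$
The upper bounds are attained by $\mathcal P^*$ and by singleton teams, respectively. Neither rule depends on $\alpha$, $L$, $H$ or $\sigma$.

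*Remark 2.* Sharing the data is not enough to obtain the gain. On the quadratic instance of Theorem 2(b), independent reshuffling makes the agents' contributions independent and centered. The expected objective is then the same for shared and private data, so its long-run average is at least $cL\alpha^2\sigma^2\tau(n\wedge T_\alpha)$. By (6), the teams $\mathcal P^*$ replace $n$ with $T_n$ when $\nu$ is bounded.

## 5 Effect of Network Size and Topology

This section evaluates the bounds analytically. We use $\tau(T_n)\asymp T_n^2/n$ and
$$\tau(T)\asymp\frac1N\sum_r\min\{T,(1-\lambda_r)^{-1}\}.$$
For the lazy walk on a ring, the eigenvalues of $\Lambda$ are $\sin^2(\pi r/N)$. On a square torus they are averages of two such numbers, with $\sqrt N$ in place of $N$. This gives Table 2.

**Table 2.** Optimal floor divided by $\kappa\alpha^2\sigma^2$, up to constants, when $T_\alpha\ge n$.

| Network | $\tau(T)$ | Private data | Shared data |
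|---|---|---|---|
| Complete graph or expander | $1+T/N$ | $1+n/N$ | $1+n/N^2$ |
| Square torus | $\log(1+T\wedge N)+T/N$ | $\log(1+n\wedge N)+n/N$ | $\log(1+n\wedge N)+n/N^2$ |
| Ring | $\sqrt T+T/N$ | $n^{1/2}+n/N$ | $n^{1/3}+n/N^2$ |

With shared data, the floor falls quadratically in $N$ until it saturates. Saturation occurs at $N\asymp n^{1/2}$ on an expander and at $N\asymp n^{1/3}$ on a ring.

On a ring, the shared-data optimum can also be reached with partial storage. Let $n=q^3$, where $q$ divides $N$, and suppose that every sample gradient at $x^*$ has norm at most $\sigma$. The instances of Theorem 2 have this property. Split the samples uniformly into $q$ shards of size $q^2$, give agent $j$ shard $j\bmod q$, and use singleton teams.

The cost is $\tau(q^2)=O(q)$. The matrix $b$ is $q$-periodic, and applying identity (8) below to each $q$-periodic eigenvector gives
$$\mathbb E\beta^2\le\frac{\sigma^2}{n-1}\sum_{r=1}^{q-1}\sin^{-4}(\pi r/q)=O(\sigma^2q).$$
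Thus (5) gives a floor of $O(\kappa\alpha^2\sigma^2n^{1/3})$ with only $n^{2/3}$ samples per agent. This is optimal when $T_\alpha\ge n^{2/3}$.

## 6 Conclusion and Future Work

On networks of bounded imbalance, the smallest error floor of CDSGD is determined by a return count of the random walk defined by $\Pi$. For shared data, returns are counted up to time $T_n\wedge T_\alpha$, and teams formed by effective resistance attain this floor.

Three questions remain open here: (i) the exact order when $\nu$ is large; (ii) the best gradient-dependent order in low dimension, where Theorem 2 does not apply; and (iii) team shuffling for nonconvex losses.

## 7 Supplementary Materials

### 7.1 Proofs of the lemmas and the upper bounds

We use two standard facts. First, a convex $L$-smooth function with minimum $\Psi(0)=0$ satisfies [21, Theorem 2.1.5]
$$\langle z,\nabla\Psi(z)\rangle\ge\Psi(z)+\frac{\|\nabla\Psi(z)\|^2}{2L},\qquad\|\nabla\Psi(z)\|^2\le2L\Psi(z).\tag{7}$$

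Second, let $\xi_1,\dots,\xi_n$ be a uniform permutation of vectors with sum zero and mean squared norm $\bar\sigma^2$. Then $\mathbb E\langle\xi_p,\xi_s\rangle=-\bar\sigma^2/(n-1)$ for $p\ne s$. Hence, for fixed vectors $v_p$ with mean $\bar v$ and any fixed $v$,
$$\mathbb E\Big\|\sum_pv_p\otimes\xi_p\Big\|^2=\frac{n\bar\sigma^2}{n-1}\sum_p\|v_p-\bar v\|^2\le2\bar\sigma^2\sum_p\|v_p-v\|^2 .\tag{8}$$
Different blocks are independent, so the slots of Algorithm 1 satisfy
$$\mathbb E\xi_p=0,\qquad\mathbb E\|\xi_p\|^2\le\sigma^2,\qquad\mathbb E\langle\xi_p,\xi_s\rangle\le0\quad(p\ne s).\tag{9}$$

**Proof of Lemma 1.** Let $\lambda=1-\ell$ be an eigenvalue of $\Pi$, and let $m=\theta/(\theta+(1-\theta)\ell)$ be the corresponding eigenvalue of $M$. Then $1-m\lambda=m\ell/\theta$, $m\ell\le\theta$ and $1-\lambda^2\ge\ell$. For scalars $e,a$,
$$m(\lambda e-a)^2-me^2+2ea\le-m\ell e^2+\frac{2m\ell}\theta ea+ma^2\le\Big(\frac{m\ell}{\theta^2}+m\Big)a^2\le\frac2\theta a^2 .$$
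Summing in an eigenbasis and using $\theta\ge16\alpha L$ gives
$$\|\Pi e-\alpha g\|_M^2\le\|e\|_M^2-2\alpha\langle e,g\rangle+\frac\alpha{8L}\|g\|^2 .$$
By (7) and Young's inequality,
$$-2\alpha\langle e,g\rangle\le-2\alpha\Psi(z)-\frac{3\alpha}{4L}\|g\|^2+4\alpha L\|w\|^2 .$$
To finish, apply $\Psi(z)\ge\frac H2\|z\|^2\ge\frac H4\|e\|_M^2-\frac H2\|w\|^2$ to one of the two copies of $\alpha\Psi(z)$. ∎

**Proof of Lemma 2.** Each index occurs once in the block, so $\sum_i\psi(i,z_k)=\sum_s\psi(i_s,z_k)$. Exchanging $i_s$ and $i_p$ preserves the joint law of all indices, which proves (3). The iterate $z_k$ does not depend on slots at times $k$ or later, which settles the case $t\ge k$.

Let $t<k$. The two runs agree up to $z_t$. At time $t+1$ they differ only in row $l$, by $\alpha$ times
$$\nabla f_l^{i_s}(x_t^l)-\nabla f_l^{i_p}(x_t^l).$$
The pairs $(x_t,i_s)$ and $(x_t,i_p)$ have the same law. This vector therefore has second moment at most $4\mathbb E\|g_s+\xi_s\|^2\le8(\sigma^2+\mathbb E\|g_s\|^2)$.

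At steps $t+1,\dots,k-1$, both runs use the same losses. Apply Lemma 1 with $w=0$, taking $\Psi$ to be the Bregman divergence of the sum of these losses around the second run. Each step multiplies the squared $M$-distance by at most $1-\eta$. This proves (4). ∎

**Proof of Lemma 3.** We have $y_k=-\alpha\sum_pv_p\otimes\xi_p$, where $v_{(t,j)}=\Pi^{k-1-t}\chi_j$ for $t<k$ and $v_{(t,j)}=0$ otherwise. The contributions of different blocks are independent and centered, so their second moments add.

Fix a team $S$. Put $q=|S|$, $m=\lceil n/q\rceil$ and $\mu=\frac1q\sum_{j\in S}\chi_j$. Write $v_p=v_p'+v_p''$ by splitting $\chi_j=(\chi_j-\mu)+\mu$. Since $1/(1-\lambda^2)\le1/(1-\lambda)$ on $[0,1)$, the sum over the team's slots satisfies
$$\sum_p\|v_p'\|^2\le\sum_{j\in S}\|\chi_j-\mu\|_{\Lambda^\dagger}^2=A_S .$$

Times within a block differ by at most $m$, and the team has $q$ slots at each time. For a block completed before time $k$, choose $v$ in (8) to be the vector $v''$ of its first slot. Over all such blocks,
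$$\sum_p\|v_p''-v\|^2\le q\sum_{r\ge0}\|\Pi^r(I-\Pi^m)\mu\|^2\le q\Big\langle\mu,\sum_{r<m}\Pi^r\mu\Big\rangle=D_S .$$
At most one block has been started but not completed. For it choose $v=0$, which gives at most $q\sum_{r<m}\|\Pi^r\mu\|^2\le D_S$.

By (8), the team contributes at most $4\alpha^2\sigma^2(A_S+2D_S)$. Summing over teams proves the claim. ∎

**Proof of Proposition 1.** Every agent $j$ lies within distance $2\rho_j$ of its leader. Distinct leaders $o,o'$ satisfy $R_{oo'}>2\max\{\rho_o,\rho_{o'}\}$. By the triangle inequality, the team $S$ of $o$ therefore contains $\mathcal B(o,\rho_o)$, so $\rho_o|S|^2\ge n$.

For $j\in S$, the ball $\mathcal B(o,\rho_j+R_{jo})$ contains $\mathcal B(j,\rho_j)$. Hence $\rho_o\le\rho_j+R_{jo}\le3\rho_j$, and
$$D_S\le1+\frac n{|S|}\le1+\rho_o|S|\le1+3\sum_{j\in S}\rho_j .$$
The mean minimizes a sum of squared distances, so $A_S\le\sum_{j\in S}R_{jo}\le2\sum_{j\in S}\rho_j$. This proves the first inequality.

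All resistances are at most $2/\delta$, so $\rho_j\le2/\delta+n/N^2$. This gives the second term of the minimum.

For the first term, let $T=T_n$ and $r_j=\sum_l(\Pi^T)_{jl}R_{jl}$, where $\Pi^T$ denotes the $T$th power. Then
$$\sum_jr_j=2\operatorname{tr}\big((I-\Pi^T)\Lambda^\dagger\big)\le2N\tau(T).$$
By Markov's inequality, row $j$ of $\Pi^T$ gives mass at least $1/2$ to $\mathcal B(j,2r_j)$. Cauchy–Schwarz then yields
$$\frac14\le|\mathcal B(j,2r_j)|\,(\Pi^{2T})_{jj}\le|\mathcal B(j,2r_j)|\,\frac{\tau_j(T)}T .$$
Therefore
$$\rho_j\le\max\Big\{2r_j,\frac n{|\mathcal B(j,2r_j)|^2}\Big\}\le2r_j+\frac{16n\,\tau_j(T)^2}{T^2}.$$
Since $T^2\ge n\tau(T)$, the average of the $\rho_j$ is at most $(4+16\nu)\tau(T)\le20\nu\tau(T)$. ∎

**Proof of Theorem 1.** Let $w_*=-\alpha\Lambda^\dagger b$. The rows of $b$ sum to zero, so $w_*=\Pi w_*-\alpha b$. Also $\|w_*\|^2=N\alpha^2\beta^2$. For each of the two quantities in the definition of $\omega$, we prove (5) together with
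$$\sum_{k<K}\mathbb E\Phi_k(z_k)\le\frac{\|z_0-w_*\|^2}\alpha+CKNL\alpha^2(\sigma^2\omega+\beta^2).\tag{10}$$

*Step 1: the bound with $W(\mathcal P)$.* Put $w_k=w_*+y_k$ and $e_k=z_k-w_k$. By (2), $e_{k+1}=\Pi e_k-\alpha g_k$. Lemma 1 with $M=I$ gives
$$\|e_{k+1}\|^2\le(1-\eta)\|e_k\|^2-\alpha\Phi_k(z_k)+5\alpha L\|w_k\|^2 .$$
By Lemma 3, $\mathbb E\|w_k\|^2\le N\alpha^2(\beta^2+8\sigma^2W(\mathcal P))$. Unrolling with $\eta=\alpha H/4$ and using $\|z_k\|^2\le2\|e_k\|^2+2\|w_k\|^2$ gives (5). Summing with $\eta=0$ gives (10).

*Step 2: a weighted bound with $\tau(T_\alpha)$.* Now let $\theta=16\alpha L$ and $e_k=z_k-w_*$, so that $e_{k+1}=\Pi e_k-\alpha g_k-\alpha\xi_k$. Expanding the square gives
$$\|e_{k+1}\|_M^2\le\|\Pi e_k-\alpha g_k\|_M^2+\alpha^2\|g_k\|^2+2\alpha^2\|\xi_k\|_M^2-2\alpha\langle M\Pi e_k,\xi_k\rangle.\tag{11}$$
By (9) and the nonnegativity of the entries of $M$, $\mathbb E\|\xi_k\|_M^2\le\sigma^2\operatorname{tr}M$.

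For $p=(k,j)$, apply (3) to $\psi(i,z)=\langle(M\Pi(z-w_*))^j,a_j^i\rangle$, whose average over $i$ is zero. This gives
$$\mathbb E\langle(M\Pi e_k)^j,\xi_p\rangle=\frac1n\sum_s\mathbb E\big\langle\big(M\Pi(z_k-z_k^{s,p})\big)^j,\xi_p\big\rangle .$$
Every matrix $\Delta$ satisfies $\|(M\Pi\Delta)^j\|\le\sqrt{M_{jj}}\,\|\Delta\|_M$. By Young's inequality, (4) and $M_{ll}\le1$,
$$2\alpha\big|\mathbb E\langle(M\Pi e_k)^j,\xi_p\rangle\big|\le4\alpha^2\sigma^2M_{jj}+\frac{2\alpha^2}n\sum_{s=(t,l),\ t<k}(1-\eta)^{k-t-1}\big(\sigma^2M_{ll}+\mathbb E\|g_s\|^2\big),$$
where $s$ ranges over the block of $p$.

Multiply by $\gamma_k=(1-\eta)^{K-1-k}$ and sum over $j$ and $k<K$. Each $s$ is paired with at most $n$ slots $p$, and $\gamma_k(1-\eta)^{k-t-1}\le2\gamma_t$. The total is therefore at most
$$\sum_{k<K}\gamma_k\big(8\alpha^2\sigma^2\operatorname{tr}M+4\alpha^2\mathbb E\|g_k\|^2\big).$$
Insert Lemma 1 into (11) and unroll. Since $5\alpha^2\le5\alpha/(16L)$, we obtain
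$$\begin{aligned}&\mathbb E\|e_K\|_M^2+\sum_{k<K}\gamma_k\,\mathbb E\Big[\alpha\Phi_k(z_k)+\frac\alpha{4L}\|g_k\|^2\Big]\\&\qquad\le(1-\eta)^K\|e_0\|^2+\big(10\alpha^2\sigma^2\operatorname{tr}M+5\alpha L\|w_*\|^2\big)\sum_{k<K}\gamma_k .\end{aligned}\tag{12}$$
Split the series for $M$ into groups of $T_\alpha$ terms. Since $\operatorname{tr}\Pi^t$ is nonincreasing and $\theta T_\alpha\ge15$,
$$\operatorname{tr}M\le2\theta N\tau(T_\alpha)=32\alpha LN\tau(T_\alpha).$$
Taking $\eta=0$ in (12) now gives (10).

*Step 3: removing the weight.* With $\eta=\alpha H/4$, the right side of (12) is at most
$$Q=(1-\eta)^K\|e_0\|^2+CN\kappa\alpha^2\big(\sigma^2\tau(T_\alpha)+\beta^2\big).$$
Let $m=K\wedge T_\alpha$, so that $(1-\eta)^m\ge3/4$. Write
$$e_K=\Pi^me_{K-m}-\alpha\sum_{t<m}\Pi^tg_{K-1-t}-\alpha\sum_{t<m}\Pi^t\xi_{K-1-t}.$$
We bound the second moment of each term.

- If $m=K$, the first is at most $\|e_0\|^2\le\frac43Q$. Otherwise $2m\ge1/\theta$, so $(1-\ell)^{2m}(1+\ell/\theta)\le1$ on $[0,1]$ and $\Pi^{2m}\preceq M$. Inequality (12) at time $K-m$ again gives $\frac43Q$.
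- The second is at most $\alpha^2m\sum_{t<m}\mathbb E\|g_{K-1-t}\|^2\le\frac{16}3Q$, by (12) and $\alpha Lm\le1$.
- The third is at most $\alpha^2\sigma^2\sum_{t<m}\operatorname{tr}\Pi^{2t}\le N\alpha^2\sigma^2\tau(T_\alpha)$, by (9) and the nonnegativity of the entries of $\Pi$.

Since $z_K=e_K+w_*$, this proves (5).

*Step 4: the objective.* Suppose that all $f_j$ equal $f$. Then $w_*=0$ and $\frac1n\sum_i\phi_j^i(z_k^j)=f(x_k^j)-f^*$. Smoothness and (7) give
$$\phi_j^i(z')\le2\phi_j^i(z)+L\|z'-z\|^2 .$$
Apply Lemma 2 with $\psi(i,z)=\phi_j^i(z^j)$, $M=I$ and $\eta=0$, and sum over slots:
$$\sum_{k<K}\sum_j\mathbb E[f(x_k^j)-f^*]\le\sum_{k<K}\Big(2\mathbb E\Phi_k(z_k)+8L\alpha^2\big(N\sigma^2+\mathbb E\|g_k\|^2\big)\Big).$$
Now use $\|g_k\|^2\le2L\Phi_k(z_k)$, inequality (10) and $\omega\ge1$ to obtain (6). ∎

### 7.2 Proof of the lower bound

**Proof of Theorem 2.** Put $T=\max\{1,\lfloor T^*/32\rfloor\}$. Then $\alpha LT\le1$ and $T\le n/2$. Also $T\ge T^*/64$, so $\tau(T)\ge\tau(T^*)/64$.

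*Step 1: noise that no order can cancel.* Let $a^i\in\mathbb R^n$ be $\sigma$ times the projection of the $i$th unit vector onto $\mathbf 1^\perp$. These vectors sum to zero and have norm at most $\sigma$. For any nonnegative weights $c_p$ and any indices $i_p$,
$$\Big\|\sum_pc_pa^{i_p}\Big\|^2\ge\sigma^2\Big(\sum_pc_p^2-\frac1n\Big(\sum_pc_p\Big)^2\Big),\tag{13}$$
because repeated indices only add nonnegative cross terms.

For shared data, set $a_j^i=a^i$. For private data, let $a_j^i$ be a copy of $a^i$ in the $j$th of $N$ orthogonal copies of $\mathbb R^n$. Fix any sequence of indices, put $\xi_k^j=a_j^{i_k^j}$, and for $k\ge T$ define
$$Z_k=\sum_{t<T}\Big(1-\frac tT\Big)\Pi^t\xi_{k-1-t}.$$
Row $j$ of $Z_k$ has weights $(1-t/T)(\Pi^t)_{jl}$. Their sum is at most $T$, and the sum of their squares is
$$s_j=\sum_{t<T}(1-t/T)^2(\Pi^{2t})_{jj}\in[\tau_j(T)/8,\ \tau_j(T)].$$
For the lower estimate, keep the terms with $t\le T/2$ and use $(\Pi^{2t})_{jj}\ge(\Pi^{2t+1})_{jj}$.

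We claim that $\|Z_k^j\|^2\ge\sigma^2X_j$ for numbers $X_j$ satisfying
$$0\le X_j\le\tau_j(T),\qquad\frac1N\sum_jX_j\ge\frac{\tau(T)}{16}.\tag{14}$$
For private data, apply (13) in each orthogonal copy and use Cauchy–Schwarz over $t$. This gives $\|Z_k^j\|^2\ge\sigma^2(1-T/n)s_j$, so $X_j=s_j/2$ works.

For shared data, (13) allows $X_j=(s_j-T^2/n)_+$. If $T=1$, then $X_j\ge1/2$. Otherwise $16T\le T^*-1<T_n$, and
$$(T^*-1)^2<n\,\tau(T^*-1)\le n\,\tau(T)\,\frac{T^*-1}T .$$
Hence $T^2/n\le\tau(T)/16$, which proves (14).

Hölder's inequality and the definition of $\nu$ now give
$$\Big(\frac1N\sum_j\sqrt{X_j}\Big)^2\ge\frac{\big(\frac1N\sum_jX_j\big)^3}{\frac1N\sum_jX_j^2}\ge\frac{\tau(T)}{16^3\nu}.\tag{15}$$

Finally, suppose that $u_{k+1}=\Pi u_k-\alpha(\xi_k+G_k)$ for some matrices $G_k$. Unroll this recursion for $1,\dots,T$ steps and average the resulting identities:
$$\alpha Z_k=-u_k+\frac1T\sum_{t=1}^T\Pi^tu_{k-t}-\alpha\sum_{t<T}\Big(1-\frac tT\Big)\Pi^tG_{k-1-t}.\tag{16}$$

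*Step 2: proof of (b).* Take $f_j^i(u)=\frac L2\|u\|^2+\langle a_j^i,u\rangle$, so that $G_k=Lu_k$. By (14), (16) and $\alpha L\le1/T$,
$$\frac{\alpha\sigma}4\sqrt{N\tau(T)}\le\|u_k\|+\frac2T\sum_{t=1}^T\|u_{k-t}\| .$$
Thus $\liminf_K\frac1K\sum_{k<K}\|u_k\|\ge\frac{\alpha\sigma}{12}\sqrt{N\tau(T)}$. Jensen's inequality gives (b).

*Step 3: the instance for (a).* Write $x=(u,v)$ with $v\in\mathbb R$, and put $\epsilon=\kappa^{-1/2}$. Let $\mathcal K=\{(u,v):\|u\|\le\epsilon v\}$, and set
$$f_j^i(x)=\frac H2\|x\|^2+\frac L4\operatorname{dist}(x,\mathcal K)^2+\langle a_j^i,u\rangle .$$
The function $\frac12\operatorname{dist}(\cdot,\mathcal K)^2$ is convex, with $1$-Lipschitz gradient $x-P_{\mathcal K}x$. Since $H\le L/2$, Assumption 1 holds. All local objectives coincide, and $x^*=0$.

Write $x-P_{\mathcal K}x=(\tilde u,-\epsilon r)$. This vector lies in the polar cone of $\mathcal K$, so $\|\tilde u\|\le r$. Since $P_{\mathcal K}x\in\mathcal K$, we also have $\|u-\tilde u\|\le\epsilon(v+\epsilon r)$. Therefore $\|u\|\le\epsilon v+2r$.

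Let $U_k$, $Y_k$ and $\bar r_k$ be the averages over agents of $\|u_k^j\|$, $\epsilon v_k^j$ and $r_k^j$. Then $\bar r_k\ge0$, $Y_0=0$, and
$$U_k\le Y_k+2\bar r_k,\qquad Y_{k+1}=(1-\alpha H)Y_k+\frac{\alpha H}2\bar r_k .\tag{17}$$
The $u$-coordinates satisfy (16) with $\|G_k^j\|\le\frac L2(\|u_k^j\|+r_k^j)$.

*Step 4: from fluctuation to bias.* Put $A=\alpha\sigma\frac1N\sum_j\sqrt{X_j}$. A doubly stochastic matrix does not increase the sum of row norms. Hence (16), (17) and $\alpha L\le1/T$ give, for $k\ge T$,
$$A\le Y_k+2\bar r_k+\frac1T\sum_{t=1}^T\Big(\frac32Y_{k-t}+\frac72\bar r_{k-t}\Big).\tag{18}$$
Let $J=\lfloor1/(2\alpha H)\rfloor$. Then $J\ge T$, $J\ge1/(4\alpha H)$ and $(1-\alpha H)^{2J}\ge1/4$. Fix $K\ge1/(\alpha H)$, so that $K\ge2J$. By (17),
$$0\le Y_k\le4Y_K\quad(K-2J\le k\le K),\qquad\sum_{k=K-2J}^{K-1}\bar r_k\le\frac{8Y_K}{\alpha H}\le32JY_K .$$
Averaging (18) over $k=K-J,\dots,K-1$ gives
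$$A\le\Big(\frac52\cdot4+\frac{11}2\cdot32\Big)Y_K=186\,Y_K .$$
The last coordinate of the network average is $\sqrt\kappa\,Y_K$. Together with (15), this proves (a). ∎

### 7.3 Diminishing step size

**Corollary 1.** Let Assumptions 1 and 2 hold. For every horizon $K\ge1$, there is a nonincreasing, piecewise constant step size schedule such that Algorithm 1, with fresh permutations at each change, satisfies
$$\frac1N\sum_j\mathbb E\|x_K^j-x^*\|^2\le Ce^{-K/(128\kappa)}E_0+\frac{C\kappa\,\big(\sigma^2W(\mathcal P)+\beta^2\big)}{H^2K^2}.$$

**Proof.** Let $C_1\ge1$ be the constant in (5). Put $\Sigma=\sigma^2W(\mathcal P)+\beta^2$ and $K_0=\lceil64\kappa\ln(8C_1)\rceil$. Let $m\ge0$ be the largest integer with $\sum_{s=1}^m2^sK_0\le K/2$.

Stage $s\in\{0,\dots,m\}$ uses the step size $\alpha_s=2^{-s}/(16L)$. Each stage $s\ge1$ lasts $2^sK_0$ steps. Stage $0$ comes first and takes the remaining steps, of which there are at least $K/2$.

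Let $h_s$ be the mean squared error after stage $s$. Applying (5) conditionally on the past gives
$$h_0\le C_1e^{-K/(128\kappa)}E_0+C_1\kappa\alpha_0^2\Sigma,\qquad h_s\le\tfrac18h_{s-1}+C_1\kappa\alpha_s^2\Sigma .$$
Therefore $h_m\le C_1e^{-K/(128\kappa)}E_0+2C_1\kappa\alpha_m^2\Sigma$. By maximality of $m$, $2^{m+2}K_0>K/2$, so $\alpha_m\le C/(HK)$. ∎
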